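\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newdefinition{question}[theorem]{Question}
\newproof{proof}{Proof}

\newcommand{\UP}{\blacktriangle}
\newcommand{\DOWN}{\blacktriangledown}
\newcommand{\F}{\mathcal{F}}
\newcommand{\smp}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{Characterizing rough approximations among regular lattice-valued rules by truth-functionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider rules that give each object a value in a complete lattice according to the relative frequencies of the exact values in its neighbourhood. Regular rules include all order-preserving rules and all rules for crisp sets. We prove that the functions produced by a regular rule form a complete sublattice for every finite quasiorder if and only if the rule is the median of the lower approximation, the upper approximation and a completely neutral constant, and a relative complementation condition holds. For crisp sets this leaves only Pawlak's three-valued functions and his two approximations. We also determine when the three-element chain can be replaced, under a regular rule, by Belnap's lattice or by a lattice of intervals.
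\end{abstract}

\end{frontmatter}

\section{Introduction}

The rough sets of Z.~Pawlak \cite{Pawl82} describe a set $X\subseteq U$ through the neighbourhoods of objects. An object belongs to the lower approximation $X^\DOWN$ if its neighbourhood is included in $X$, and to the upper approximation $X^\UP$ if its neighbourhood meets $X$. Both sets are encoded by one function $f_X$ into the chain $\mathbf 3=\{0<u<1\}$, which equals $1$ on $X^\DOWN$, $0$ outside $X^\UP$, and $u$ elsewhere.

These functions have a property that is not visible in the definition. Although $f_X\vee f_Y$ usually differs from $f_{X\cup Y}$, it equals $f_Z$ for some $Z$, and the same holds for meets. For equivalences this goes back to \cite{PomPom88}. For quasiorders, the functions $f_X$ form a complete sublattice of $\mathbf 3^U$ by \cite{JRV09}. The interpretation of rough sets in {\L}ukasiewicz and Nelson algebras rests on this closure property, which we call truth-functionality; see \cite{Ciucci2014} for a critical discussion of its meaning. J.~J\"arvinen and S.~Radeleczki \cite{JR20} determined which complete polarity sublattices of $\mathbf 3^U$ arise in this way. They concluded by proposing to replace $\mathbf 3$ by other structures, such as the four-element lattice $\mathbf{L4}$ of N.~Belnap \cite{Belnap}.

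There are many candidates for such a replacement. Variable precision rough sets \cite{Ziarko} and probabilistic three-way decisions \cite{Yao} compare the proportion of $X$ in a neighbourhood with two thresholds. Rough membership functions \cite{PawSko} report the proportion itself. Rough fuzzy sets \cite{DubPra} report the least and the greatest membership degree, and the logics of S.~Greco and R.~S{\l}owi\'nski \cite{GreSlo} use four or seven values. In each case, objects carry \emph{exact values} from a set $K$, and a rule $\gamma$ turns the distribution of exact values in a neighbourhood into a truth value.

We leave both the lattice and the rule unspecified, and show that truth-functionality determines their form. We assume only that the rule is \emph{regular} (Definition~\ref{def:regular}). This covers every order-preserving rule, every rule with two exact values, and every rule given by finitely many thresholds on finitely many exact values. Our main result, Theorem~\ref{thm:main}, says that a regular rule produces a complete sublattice for every finite quasiorder exactly when it has the form
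\[
\gamma(A)=\bigwedge A\vee\Big(u\wedge\bigvee A\Big).
\]
Here $A$ is the multiset of exact values in the neighbourhood, $u$ is a completely neutral element of the complete lattice of values, and $K$ is a complete sublattice which is relatively complemented in a sense depending on $u$. Thus the lower approximation, the upper approximation and the value `unknown' all follow from the closure property. Neither regularity nor completeness can be omitted.

For crisp sets, the only truth-functional rules give $f_X$ or the characteristic function of $X^\DOWN$ or $X^\UP$. If a regular rule reserves exact values for homogeneous neighbourhoods, it is truth-functional just when its values are the intervals of a relatively complemented complete lattice. In the finite distributive case these are the powers of $\mathbf 3$. Exactly four regular rules with range $\mathbf{L4}$ are truth-functional, and they require four-valued data. For all the rules in the theorem, we describe the resulting functions on arbitrary quasiorders and solve the analogue of the problem of \cite{JR20}.

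The earlier results known to us fix the approximations and then study their order structure. Rough $L$-fuzzy sets of equivalences are described in \cite{GR22}, and fuzzy rough sets of similarity relations in \cite{GR23}. The papers \cite{JR14,JR23,JR24} keep Pawlak's approximations and vary the relation. The displayed median operation is classical \cite{BirKis}. It appears in the theorem of L.~W.~Fung and K.~S.~Fu on associative aggregation in chains \cite{FungFu} and in the structure theory of interlaced bilattices \cite{Avron}. In those results associativity, or a second order on the values, is assumed. Here both have to be derived. Our main tool is the interpolation theorem of K.~A.~Baker and A.~F.~Pixley \cite{BakPix}.

Section~\ref{sec:rules} introduces rules and states two questions. In Section~\ref{sec:median} we study median rules and their lattices. Section~\ref{sec:intervals} shows that truth-functionality attaches an interval of exact values to every value of a regular rule. Section~\ref{sec:main} contains the main theorem and its consequences, and a few remarks close the paper.

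\section{Lattice-valued functions and approximation rules}\label{sec:rules}

Throughout, $L$ is a complete lattice and its powers are ordered pointwise. By a \emph{complete sublattice} we mean a nonempty subset that contains the joins and meets of its \emph{nonempty} subsets. It has bounds of its own, which may differ from those of the whole lattice. The projection of a complete sublattice of $L^I$ to a set of coordinates is again a complete sublattice. We use the Baker--Pixley theorem in the following form.

\begin{lemma}\label{lem:BP}
Let $\F$ be a complete sublattice of $L^I$, where $I\neq\emptyset$, and let $g\in L^I$. If for all $x,y\in I$ some $f_{xy}\in\F$ agrees with $g$ at $x$ and $y$, then $g\in\F$.
\end{lemma}

\begin{proof}
The function $\bigvee_y f_{xy}$ is above $g$ and agrees with $g$ at $x$. Hence $g=\bigwedge_x\bigvee_y f_{xy}$. \qed
\end{proof}

Fix a nonempty subset $K\subseteq L$, whose elements are the \emph{exact values}. A \emph{sample} is a nonempty finite multiset $A=\smp{k_1,\dots,k_n}$ of exact values. We write $|A|=n$, and denote by $\bigwedge A$ and $\bigvee A$ the meet and the join of the entries. The sum $A+B$ adds multiplicities, and $mA$ is the sum of $m$ copies of $A$.

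\begin{definition}
A \emph{rule} is a map $\gamma$ from samples to $L$ such that $\gamma\smp{k}=k$ and $\gamma(mA)=\gamma(A)$ for all $k\in K$, all samples $A$ and all $m\geq1$. Its range is denoted by $V$.
\end{definition}

The second condition says that $\gamma(A)$ depends only on the relative frequencies in $A$. Note that $K\subseteq V$.

Let $\lesssim$ be a quasiorder on a nonempty set $U$, and let $[x)=\{y\mid x\lesssim y\}$. We call $x$ a \emph{singleton} if $[x)=\{x\}$. If $U$ is finite and $d\colon U\to K$, we put
\[
d^\gamma(x)=\gamma\smp{d(y)\mid y\in[x)}\qquad\mbox{and}\qquad \F_\gamma(U)=\{d^\gamma\mid d\in K^U\}.
\]

\begin{definition}
A rule $\gamma$ is \emph{truth-functional} if $\F_\gamma(U)$ is a complete sublattice of $L^U$ for every finite quasiordered set $U$.
\end{definition}

If $K$ is finite, then so is $\F_\gamma(U)$, and the definition asks only for closure under binary joins and meets.

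\begin{example}\label{ex:rules}
(a) Let $K=\{0,1\}$, so that $d$ is a crisp set. We write $\gamma_p$ for the value of a sample in which the proportion of ones is $p$. For $0\leq\beta<\alpha\leq1$, the \emph{threshold rule} into $\mathbf 3$ has $\gamma_p=1$ for $p\geq\alpha$, $\gamma_p=0$ for $p\leq\beta$, and $\gamma_p=u$ otherwise. Pawlak's rule is the case $(\alpha,\beta)=(1,0)$. Rough membership is the rule $\gamma_p=p$ into $[0,1]$.

(b) For a complete lattice $K$, let $K^{[2]}=\{(a,b)\in K^2\mid a\leq b\}$ be ordered coordinatewise, and identify $k$ with $(k,k)$. The \emph{interval rule} is $\gamma(A)=(\bigwedge A,\bigvee A)$. It gives $d^\gamma=(d^\DOWN,d^\UP)$, where
\[
d^\DOWN(x)=\bigwedge_{y\in[x)}d(y)\qquad\mbox{and}\qquad d^\UP(x)=\bigvee_{y\in[x)}d(y)
\]
are the \emph{lower} and the \emph{upper approximation} of $d$.

(c) Let $K$ be a finite set of decision classes. The \emph{generalized decision} of a sample is the set of its entries. It is a rule into any complete lattice that has the nonempty subsets of $K$ among its elements, with $k$ identified with $\{k\}$.
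\end{example}

A rule is \emph{order-preserving} if replacing an entry by a greater exact value gives a greater or equal result. For a finite nonempty $M\subseteq K$, a value $t$ is \emph{dense over $M$} if the frequency distributions of the samples with entries in $M$ and value $t$ are dense in the simplex of probability distributions on $M$.

\begin{definition}\label{def:regular}
A rule is \emph{regular} if at least one of the following holds:
\begin{enumerate}[({R}1)]
\item it is order-preserving;
\item $K$ is finite, and at most one value is dense over each nonempty $M\subseteq K$;
\item $|K|=2$.
\end{enumerate}
\end{definition}

Conditions (R2) and (R3) do not refer to the order of $L$. For finite $K$, (R2) holds whenever the rule is constant on a nonempty relatively open part of each simplex. This is the case if the rule ignores multiplicities, or if its value is decided by finitely many polynomial inequalities in the frequencies. All rules of Example~\ref{ex:rules} are regular.

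\begin{question}\label{q:rules}
Which regular rules are truth-functional?
\end{question}

\begin{question}\label{q:families}
Given such a rule, which families of functions $U\to V$ does it produce from quasiorders on $U$?
\end{question}

\section{Lattices defined by median rules}\label{sec:median}

\begin{definition}
A rule $\gamma$ is a \emph{median rule} with \emph{centre} $u\in V$ if $K$ and $V$ are complete sublattices of $L$ and the following hold.
\begin{enumerate}[({M}1)]
\item The map $V\to V\times V$, $t\mapsto(t\wedge u,t\vee u)$, is injective and preserves nonempty joins and meets.
\item $\gamma(A)=\bigwedge A\vee(u\wedge\bigvee A)$ for every sample $A$.
\item Whenever $a\leq k\leq b$ in $K$, there is $c\in K$ with
\[
(k\vee c)\wedge u=b\wedge u\qquad\mbox{and}\qquad(k\wedge c)\vee u=a\vee u.
\]
\end{enumerate}
\end{definition}

We express (M1) by saying that $u$ is \emph{completely neutral}. For finite $V$ this is neutrality in the usual sense. Condition (M3) holds if $K$ is \emph{relatively complemented}, that is, if $c$ can always be found with $k\wedge c=a$ and $k\vee c=b$. Given (M1), it also holds if $u\in K$, because then we may take $c=a\vee(u\wedge b)$.

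In the rest of this section, $\gamma$ is a median rule with centre $u$. For $s,t\in V$, define
\[
s\sqsubseteq t\iff s\wedge u\leq t\wedge u\ \mbox{ and }\ s\vee u\geq t\vee u.
\]
In $\mathbf 3$, the nontrivial instances are $0\sqsubseteq u$ and $1\sqsubseteq u$.

\begin{lemma}\label{lem:order}
\begin{enumerate}[\rm (a)]
\item The relation $\sqsubseteq$ is an order with greatest element $u$, and it is a complete sublattice of $V^2$.
\item Each nonempty $X\subseteq V$ has the least upper bound $\bigsqcup X=\bigwedge X\vee(u\wedge\bigvee X)$ with respect to $\sqsubseteq$.
\item For every $t\in V$ there is $k\in K$ with $k\sqsubseteq t$. For each such $k$ there is $c\in K$ with $k\sqcup c=t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Claim (a) is immediate from (M1). The same condition gives
\begin{equation}\label{eq:components}
\Big(\bigsqcup X\Big)\wedge u=\Big(\bigvee X\Big)\wedge u=\bigvee_{t\in X}(t\wedge u),\qquad
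\Big(\bigsqcup X\Big)\vee u=\Big(\bigwedge X\Big)\vee u=\bigwedge_{t\in X}(t\vee u),
\end{equation}
which proves (b).

(c) Let $t=\gamma(A)$. By (M2), $t=\bigsqcup A$, so every entry of $A$ is $\sqsubseteq$-below $t$. Let $k\sqsubseteq t$ be exact, and put $a=k\wedge\bigwedge A$ and $b=k\vee\bigvee A$. Since $t=\bigsqcup(A+\smp{k})$, we have $t\wedge u=b\wedge u$ and $t\vee u=a\vee u$. The element $c$ given by (M3) satisfies $k\sqcup c=t$ by (\ref{eq:components}) and (M1). \qed
\end{proof}

Because $K$ is complete, the formula
\[
d^\gamma(x)=d^\DOWN(x)\vee\big(u\wedge d^\UP(x)\big)=\bigsqcup_{y\in[x)}d(y)
\]
defines $d^\gamma$ and $\F_\gamma(U)$ also for infinite $U$. For Pawlak's rule, the next theorem is the description of rough sets in \cite[Prop.~4.2]{JPR13}.

\begin{theorem}\label{thm:rep}
Let $\gamma$ be a median rule and let $U$ be any quasiordered set. A function $g\colon U\to V$ belongs to $\F_\gamma(U)$ if and only if
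\begin{enumerate}[\rm (i)]
\item $x\lesssim y$ implies $g(y)\sqsubseteq g(x)$, and
\item $g(x)\in K$ for every singleton $x$.
\end{enumerate}
In particular, $\F_\gamma(U)$ is a complete sublattice of $L^U$.
\end{theorem}

\begin{proof}
Every $d^\gamma$ satisfies (i) and (ii). These conditions are preserved by nonempty joins and meets, by Lemma~\ref{lem:order}(a) and the completeness of $K$. It remains to construct $d$ from a function $g$ satisfying them.

Let $W$ be the set of non-singletons. For $x\in W$, choose $\sigma x\in[x)\setminus\{x\}$. Consider the graph on $W$ whose edges are the pairs $\{x,\sigma x\}\subseteq W$. Each nonempty finite subgraph has at most as many edges as vertices, and thus has a vertex of degree at most two. By induction, all finite subgraphs are $3$-colourable. By the de Bruijn--Erd\H{o}s compactness theorem \cite{dBE}, the whole graph has a proper colouring $\kappa\colon W\to\{1,2,3\}$. Give the singletons the colour $0$.

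We define $d(x)\sqsubseteq g(x)$ by recursion on the colour. For singletons, let $d(x)=g(x)$. For $x\in W$, put $k_x=d(\sigma x)$ if $\kappa(\sigma x)<\kappa(x)$. Otherwise, let $k_x$ be any exact value with $k_x\sqsubseteq g(\sigma x)$. In both cases $k_x\sqsubseteq g(\sigma x)\sqsubseteq g(x)$, so by Lemma~\ref{lem:order}(c) we can choose $d(x)\in K$ with
\[
k_x\sqcup d(x)=g(x).
\]

For $y\in[x)$ we have $d(y)\sqsubseteq g(y)\sqsubseteq g(x)$, whence $d^\gamma(x)\sqsubseteq g(x)$. Equality holds at singletons. At $x\in W$ it follows once we know that $k_x\sqsubseteq d^\gamma(x)$. We prove this by downward induction on $\kappa(x)$. If $\kappa(\sigma x)<\kappa(x)$, then $k_x=d(\sigma x)\sqsubseteq d^\gamma(x)$. Otherwise $\kappa(\sigma x)>\kappa(x)$, and the induction hypothesis gives
$k_x\sqsubseteq g(\sigma x)=d^\gamma(\sigma x)\sqsubseteq d^\gamma(x)$. Thus $d^\gamma=g$. \qed
\end{proof}

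Following the approach of \cite{JR20}, we recover the quasiorder from the functions. For $\F\subseteq V^U$, let $x\lesssim_\F y$ mean that $f(y)\sqsubseteq f(x)$ for all $f\in\F$. This is a quasiorder, and we use the terms $[x)_\F$ and \emph{$\F$-singleton} accordingly. A pair $(s,t)\in V^2$ is \emph{permitted} at $(x,y)$ if
\begin{itemize}
\item $s\in K$ when $x$ is an $\F$-singleton, and $t\in K$ when $y$ is one;
\item $t\sqsubseteq s$ when $x\lesssim_\F y$, and $s\sqsubseteq t$ when $y\lesssim_\F x$;
\item $s$ and $t$ have a common $\sqsubseteq$-lower bound when $[x)_\F\cap[y)_\F\neq\emptyset$.
\end{itemize}

\begin{theorem}\label{thm:families}
Let $\gamma$ be a median rule with $|K|\geq2$. A family $\F\subseteq V^U$ equals $\F_\gamma(U)$ for some quasiorder on $U$ if and only if it is a complete sublattice such that
\begin{enumerate}[\rm ({D}1)]
\item $f(x)\in K$ for every $f\in\F$ and every $\F$-singleton $x$;
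\item every pair permitted at $(x,y)$ equals $(f(x),f(y))$ for some $f\in\F$.
\end{enumerate}
The quasiorder is then $\lesssim_\F$.
\end{theorem}

\begin{proof}
Assume the conditions and equip $U$ with $\lesssim_\F$. Theorem~\ref{thm:rep} and (D1) give $\F\subseteq\F_\gamma(U)$. If $g\in\F_\gamma(U)$, then $(g(x),g(y))$ is always permitted at $(x,y)$. Hence $g\in\F$ by (D2) and Lemma~\ref{lem:BP}.

Conversely, let $\F=\F_\gamma(U)$ for a quasiorder $\lesssim$. Clearly $x\lesssim y$ implies $x\lesssim_\F y$. If $y\notin[x)$, choose $k,k'\in K$ with $k'\not\sqsubseteq k$, and let $d$ equal $k'$ at $y$ and $k$ elsewhere. Then $d^\gamma(x)=k$ and $k'\sqsubseteq d^\gamma(y)$, so $x\lesssim_\F y$ fails. The two quasiorders are therefore equal, and by Theorem~\ref{thm:rep} only (D2) remains to be checked.

Let $(s,t)$ be permitted at $(x,y)$. If $[x)$ and $[y)$ meet, choose a common $\sqsubseteq$-lower bound $r$ of $s$ and $t$, taking $r=t$ if $x\lesssim y$ and $r=s$ if $y\lesssim x$. Let $g$ equal $r$ on $[x)\cap[y)$, $s$ on $[x)\setminus[y)$, $t$ on $[y)\setminus[x)$, and $u$ elsewhere. Then $g(x)=s$, $g(y)=t$, and condition (i) of Theorem~\ref{thm:rep} holds. At each singleton where $g$ is not exact, replace its value by an exact value $\sqsubseteq$-below it. This preserves (i), secures (ii), and changes nothing at $x$ or $y$. \qed
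\end{proof}

\section{Intervals defined by truth-functional rules}\label{sec:intervals}

For $n\geq2$, the \emph{broom} $B_n$ is the ordered set consisting of a chain $y_{2n}<\dots<y_{n+1}<y_n$ and of $n-1$ maximal elements $z_1,\dots,z_{n-1}$ above $y_n$. Note that $[y_i)$ has $i$ elements. \emph{In this section, $\gamma$ is a regular rule such that $\F_\gamma(B_n)$ is a complete sublattice for every $n\geq2$.} These assumptions are unchanged if the order of $L$ is reversed, so we may argue by duality. Put
\begin{align*}
E_n&=\{(k,\gamma(A))\mid |A|=n\mbox{ and $k$ is an entry of $A$}\},\\
P_n&=\{(\gamma(A),\gamma(A+B))\mid |A|=|B|=n\}.
\end{align*}
The projections of $\F_\gamma(B_n)$ to $(z_i,y_n)$, $(z_i,y_{2n})$ and $(y_n,y_{2n})$ are $E_n$, $E_{2n}$ and $P_n$, respectively. Hence these sets are complete sublattices of $L^2$. The projection to two different maximal elements is $K^2$. Since $\gamma(mA)=\gamma(A)$, we also have $E_n\subseteq E_{mn}$ and $P_n\subseteq P_{mn}$.

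\begin{lemma}\label{lem:completion}
Suppose that $(k_i,s)\in E_n$ for $1\leq i<n$.
\begin{enumerate}[\rm (a)]
\item There is $c\in K$ with $\gamma\smp{k_1,\dots,k_{n-1},c}=s$.
\item If also $(s,t)\in P_n$ and $(k_i,t)\in E_{2n}$ for all $i$, then $c$ can be chosen with $(c,t)\in E_{2n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(b) Apply Lemma~\ref{lem:BP} to the projection of $\F_\gamma(B_n)$ to $z_1,\dots,z_{n-1},y_n,y_{2n}$. It gives a function $d$ such that $d^\gamma$ has the values $k_1,\dots,k_{n-1},s,t$ at these points. Then $d(z_i)=k_i$, and $c=d(y_n)$ is as required. For (a), leave out $y_{2n}$. \qed
\end{proof}

Let $E=\bigcup_n E_n$. We note that $(k,k)\in E_n$ for all $k\in K$, and that
\begin{equation}\label{eq:convex}
(k,t)=\big((a,t)\vee(k,k)\big)\wedge(b,t)\qquad\mbox{whenever }a\leq k\leq b.
\end{equation}

\begin{lemma}\label{lem:stable}
There is $N\geq2$ such that $E=E_n$ for every multiple $n$ of $N$.
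\end{lemma}

\begin{proof}
It suffices to find $N$ with $E=E_N$. Suppose first that $K$ is finite. Any distinct pairs $(k,t_1),\dots,(k,t_r)\in E$ lie in a common $E_n$. By Lemma~\ref{lem:completion}(a), each $t_i$ is the value of a sample $\smp{k,\dots,k,c}$ of size $n$. Hence $r\leq|K|$. So $E$ is finite and is included in one $E_N$.

Otherwise $\gamma$ is order-preserving, and we show that $E=E_2$. Let $(k,t)\in E_n$, where we may take $n$ even. The set $\{c\mid(c,t)\in E_n\}$ has a least element $a$ and a greatest element $b$. By Lemma~\ref{lem:completion}(a), there are samples $\smp{a,\dots,a,c}$ and $\smp{c',b,\dots,b}$ of size $n$ and value $t$. Necessarily $c\leq b$ and $a\leq c'$. Therefore
\[
t=\gamma\smp{a,\dots,a,c}\leq\gamma\big(\tfrac n2\smp{a,b}\big)\leq\gamma\smp{c',b,\dots,b}=t.
\]
Thus $\gamma\smp{a,b}=t$, and $(a,t),(b,t)\in E_2$. By (\ref{eq:convex}), $(k,t)\in E_2$. \qed
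\end{proof}

It follows that $E$ is a complete sublattice of $L^2$, and that its projections $K$ and $V$ are complete sublattices of $L$. For $t\in V$, the set
\[
K_t=\{k\in K\mid(k,t)\in E\}
\]
consists of the entries of all samples with value $t$. It has a least element $\ell(t)$ and a greatest element $h(t)$, and by (\ref{eq:convex}) it is the whole interval $[\ell(t),h(t)]$ of $K$.

If $s\leq t$, then $(\ell(s),s)\wedge(\ell(t),t)\in E$ shows that $\ell(s)\leq\ell(t)$. For arbitrary $s,t\in V$, the join of these two pairs gives $\ell(s\vee t)\leq\ell(s)\vee\ell(t)$. Using duality, we see that $\ell$ and $h$ are order-preserving and that
\begin{equation}\label{eq:lh}
\ell(s\vee t)=\ell(s)\vee\ell(t),\qquad h(s\wedge t)=h(s)\wedge h(t),\qquad \ell(k)\leq k\leq h(k)\quad(k\in K).
\end{equation}

For $s,t\in V$, write $s\preceq t$ if $s$ is the value of some sample with all entries in $K_t$. Directly from this definition,
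\begin{equation}\label{eq:prec}
k\in K_t\ \mbox{ implies }\ k\preceq t,\qquad\mbox{and}\qquad K_s\subseteq K_t\ \mbox{ implies }\ s\preceq t.
\end{equation}
We do not know at this point that $\preceq$ is transitive, and we shall not use transitivity.

\begin{lemma}\label{lem:anti}
The relation $\preceq$ is reflexive and antisymmetric, and it is a sublattice of $V^2$. In particular, $K_s=K_t$ implies $s=t$.
\end{lemma}

\begin{proof}
Reflexivity follows from (\ref{eq:prec}). Clearly each $P_n$ is included in $\preceq$. Conversely, let $s=\gamma(A)$, where the entries of $A$ lie in $K_t$. We may assume that $n=|A|$ is a multiple of $N$. Add $n-1$ entries from $K_t$ to $A$, and use Lemma~\ref{lem:completion}(a) to complete the result to a sample of size $2n$ and value $t$. This shows that $(s,t)\in P_n$. Hence $\preceq$ is the directed union of the sublattices $P_n$, and so it is a sublattice.

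Suppose that $s\preceq t$ and $t\preceq s$. Then $M=K_s\cap K_t$ is a nonempty interval $[a,b]$ of $K$. Choose a multiple $n_0$ of $N$ with $(s,t),(t,s)\in P_{n_0}$. By Lemma~\ref{lem:completion}(b), for every multiple $n$ of $n_0$:
\begin{quote}
$(*)$\quad any $n-1$ entries from $M$ can be completed by an entry from $M$ to a sample of value $s$, and also to a sample of value $t$.
\end{quote}

Assume (R1). By $(*)$, there are $c,c'\in M$ with $s=\gamma\smp{a,\dots,a,c}\leq\gamma\smp{c',b,\dots,b}=t$. By symmetry, $s=t$.

Assume (R2). As $n$ grows, every probability distribution on $M$ is approximated by samples of size $n-1$. One additional entry changes each frequency by at most $1/n$. By $(*)$, both $s$ and $t$ are dense over $M$, so $s=t$.

Assume (R3), and suppose that $s\neq t$. By $(*)$, $M$ has more than one element, so $M=K=\{a,b\}$. Let $\gamma_p$ be the value of a sample in which $b$ has proportion $p$. By $(*)$, the sequence $\gamma_0,\gamma_{1/n},\gamma_{2/n},\dots$ alternates between $s$ and $t$, and the same is true with $2n$ in place of $n$. The first fact gives $\gamma_{1/n}\neq\gamma_0$ and the second gives $\gamma_{2/(2n)}=\gamma_0$, a contradiction.

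The last claim follows from (\ref{eq:prec}) and antisymmetry. \qed
\end{proof}

\begin{lemma}\label{lem:internal}
If $t=\gamma(A)$, then $\ell(t)\leq\bigwedge A\leq t\leq\bigvee A\leq h(t)$.
\end{lemma}

\begin{proof}
The outer inequalities hold because the entries of $A$ lie in $K_t$. Let $b=\bigvee A$. For each entry $k$, we have $(k,t\wedge b)=(k,t)\wedge(b,b)\in E$. Hence $t\preceq t\wedge b$. On the other hand, $b\in K_t$ gives $b\preceq t$. Taking the meet with $t\preceq t$, we get $t\wedge b\preceq t$. By antisymmetry, $t\leq b$. The remaining inequality is dual. \qed
\end{proof}

The following lemma is the key step.

\begin{lemma}\label{lem:idem}
For all $t\in V$, we have $\ell(\ell(t))=\ell(t)$ and $h(h(t))=h(t)$.
\end{lemma}

\begin{proof}
Put $k=\ell(t)$ and $j=\ell(k)$. By Lemma~\ref{lem:internal}, $j\leq k\leq t$. We first find a value whose interval is $[j,h(t)]$. Let
\[
v=\gamma\smp{j,h(t)}\qquad\mbox{and}\qquad w=(v\wedge t)\vee k.
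\]
Since $h(v)\geq h(t)$, (\ref{eq:lh}) gives $h(v\wedge t)=h(t)$. As $v\wedge t\leq w\leq t$, it follows that $h(w)=h(t)$. Since $\ell(v\wedge t)\leq\ell(v)\leq j$, (\ref{eq:lh}) also gives $\ell(w)=\ell(v\wedge t)\vee\ell(k)=j$. Thus $K_w=[j,h(t)]\supseteq K_t$, and $t\preceq w$.

As $k\in K_w$, Lemmas \ref{lem:completion}(a) and \ref{lem:stable} provide $c\in K_w$ with
\[
w=\gamma\smp{k,\dots,k,c}.
\]
Let $b=k\vee c$. Then $w\leq b$ by Lemma~\ref{lem:internal}. Also $k\leq b\leq h(t)$, so $b\in K_t$ and $b\preceq t$. Joining $b\preceq t$ and $t\preceq w$, each with $b\preceq b$, we obtain
\[
b\preceq t\vee b\qquad\mbox{and}\qquad t\vee b\preceq w\vee b=b.
\]
By antisymmetry, $t\leq b$. Consequently,
\[
k=\ell(t)\leq\ell(b)=\ell(k)\vee\ell(c)\leq j\vee c=c.
\]
Hence both $k$ and $c$ lie in $K_t$, which gives $w\preceq t$. Therefore $w=t$, and $j=\ell(w)=\ell(t)=k$. The second equality is dual. \qed
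\end{proof}

\section{Rough approximations defined in terms of truth-functionality}\label{sec:main}

We can now answer Question~\ref{q:rules}. Together with Theorem~\ref{thm:families}, this also answers Question~\ref{q:families}, the case $|K|=1$ being trivial.

\begin{theorem}\label{thm:main}
For a regular rule $\gamma$ with values in a complete lattice, the following are equivalent:
\begin{enumerate}[\rm (a)]
\item $\gamma$ is truth-functional;
\item $\F_\gamma(B_n)$ is a complete sublattice for every broom $B_n$;
\item $\gamma$ is a median rule.
\end{enumerate}
\end{theorem}

\begin{proof}
Trivially (a) implies (b), and (c) implies (a) by Theorem~\ref{thm:rep}. Assume (b), so that the results of Section~\ref{sec:intervals} apply. The set
\[
G=\{(a,b,t)\mid(a,t)\in E,\ (b,t)\in E,\ a\leq t\leq b\}
\]
is a complete sublattice of $L^3$. If $(a,b,t)\in G$, then $\ell(t)\leq a\leq t$. Applying $\ell$ and using Lemma~\ref{lem:idem}, and then arguing dually, we get
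\begin{equation}\label{eq:ends}
\ell(t)=\ell(a)\qquad\mbox{and}\qquad h(t)=h(b).
\end{equation}
So $a$ and $b$ determine $K_t$, and by Lemma~\ref{lem:anti} they determine $t$. By Lemma~\ref{lem:internal}, $(\bigwedge A,\bigvee A,\gamma(A))\in G$ for every sample $A$. Hence $G$ is the graph of a surjection $\varphi\colon K^{[2]}\to V$ such that
\[
\gamma(A)=\varphi\Big(\bigwedge A,\bigvee A\Big)\qquad\mbox{and}\qquad\varphi(k,k)=k.
\]
Since its graph is a complete sublattice, $\varphi$ preserves nonempty joins and meets.

Let $0$ and $1$ be the bounds of $K$, and put $u=\varphi(0,1)$. In $K^{[2]}$ we have $(a,b)=(a,a)\vee((0,1)\wedge(b,b))$. Thus $\varphi(a,b)=a\vee(u\wedge b)$, which is (M2). In the same way,
\begin{equation}\label{eq:phi}
\varphi(a,b)\wedge u=\varphi(0,b)=b\wedge u\qquad\mbox{and}\qquad\varphi(a,b)\vee u=\varphi(a,1)=a\vee u.
\end{equation}
The maps $(a,b)\mapsto(0,b)$ and $(a,b)\mapsto(a,1)$ preserve nonempty joins and meets, and $\varphi$ is onto $V$. Hence $t\mapsto t\wedge u$ and $t\mapsto t\vee u$ preserve them too. For $t=\varphi(a,b)$, (\ref{eq:ends}) and (\ref{eq:phi}) give $h(t\wedge u)=h(b)=h(t)$ and $\ell(t\vee u)=\ell(a)=\ell(t)$. So the pair $(t\wedge u,t\vee u)$ determines $K_t$, and thereby $t$. This proves (M1).

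Finally, let $a\leq k\leq b$ in $K$ and let $t=\varphi(a,b)$. Then $k\in K_t$, so Lemmas \ref{lem:completion}(a) and \ref{lem:stable} give $c\in K$ with $t=\gamma\smp{k,\dots,k,c}=\varphi(k\wedge c,k\vee c)$. Now (\ref{eq:phi}) yields (M3). \qed
\end{proof}

From now on, $0$ and $1$ denote the bounds of $K$. By (M2), all values of a median rule lie between them, and the centre is $\gamma\smp{0,1}$.

\begin{corollary}\label{cor:chains}
\begin{enumerate}[\rm (a)]
\item A regular rule into a complete chain is truth-functional if and only if $K$ is a complete sublattice and $\gamma(A)$ is the median of $\min A$, $u$ and $\max A$ for a fixed $u$ with $0\leq u\leq1$.
\item A rule with two exact values, into any complete lattice, is truth-functional if and only if $K$ is a chain $0<1$ and all samples containing both $0$ and $1$ have the same value $u$, where $0\leq u\leq1$.
\end{enumerate}
\end{corollary}

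\begin{proof}
Necessity follows from Theorem~\ref{thm:main}. Conversely, in both cases $V=K\cup\{u\}$ is a chain and a complete sublattice, and (M1) and (M2) hold. In (M3), take $c=b$ if $k\leq u$, and $c=a$ otherwise. \qed
\end{proof}

In (b), the cases $u=0$, $u=1$ and $0<u<1$ give $X^\DOWN$, $X^\UP$ and the three-valued function $f_X$, respectively. For the other order-preserving rules on crisp sets, changing the lattice operations does not help, as the next result shows. It applies to rough membership and to every threshold rule except Pawlak's.

\begin{proposition}\label{prop:prob}
Let $\gamma$ be an order-preserving rule with $K=\{0<1\}$ such that $\gamma_p$ is not constant for $0<p<1$. Then there is a finite ordered set $U$ for which $\F_\gamma(U)$, ordered pointwise, is not a lattice.
\end{proposition}

\begin{proof}
We identify subsets of $U$ with functions into $K$. It suffices to find two members of $\F_\gamma(U)$ that lie below two other members, with no member in between.

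Suppose first that $p\mapsto\gamma_p$ is injective. Then $X^\gamma\leq Y^\gamma$ means that $|X\cap[x)|\leq|Y\cap[x)|$ for all $x$. Let $U$ be the diamond $x<y_1,y_2<z$. The functions of $\{y_1\}$ and $\{y_2\}$ lie below those of $\{y_1,y_2\}$ and $\{z\}$. A set in between would omit $z$, contain $y_1$ and $y_2$, and have at most one element. This is impossible.

Otherwise $\gamma_p$ is constant on a nondegenerate interval, so $\gamma_{i/m}=\gamma_{(i+1)/m}$ for some $m\geq2$ and $0\leq i<m$. There are rationals $0<p<q<1$ with $\gamma_p<\gamma_q$. Taking a large common denominator $n$ of $p$ and $q$, we find $j$ with $m<j<n-m$ and $\gamma_{j/n}<\gamma_{(j+1)/n}$. Choose a set $Z$ and subsets $Z_0,Y\subseteq Z$ such that
\[
|Z|=n-3,\qquad|Z_0|=m-1,\qquad|Y|=j-1,\qquad|Y\cap Z_0|=i.
\]
Order $U=Z\cup\{z,x,y_1,y_2,w_1,w_2\}$ so that the elements of $Z\cup\{z\}$ are maximal and, for $e=1,2$,
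\[
[y_e)=\{y_e\}\cup Z_0,\qquad[x)=\{x,y_1,y_2\}\cup Z,\qquad[w_e)=\{w_e,y_e,z\}\cup Z.
\]
If $X\cap Z=Y$, then $X^\gamma(y_e)=\gamma_{i/m}$, whether or not $y_e\in X$. Counting at the other points shows that the functions of $Y\cup\{x,y_1\}$ and $Y\cup\{z\}$ lie below those of $Y\cup\{x,y_1,z\}$ and $Y\cup\{x,y_2,z\}$.

Suppose that $X^\gamma$ lies in between. Then $X\cap Z=Y$, $z\in X$ and $X^\gamma(x)=\gamma_{(j+1)/n}$. So $X$ contains at least two of $x,y_1,y_2$, and hence some $y_e$. It follows that $X^\gamma(w_e)\geq\gamma_{(j+1)/n}$. But one of the two upper functions has the value $\gamma_{j/n}$ at $w_e$, a contradiction. \qed
\end{proof}

We call a rule \emph{strict} if $\gamma(A)\in K$ only when all entries of $A$ are equal. For such a rule, as for Pawlak's, an exact answer expresses certainty.

\begin{corollary}\label{cor:strict}
A strict regular rule is truth-functional if and only if $K$ is a relatively complemented complete sublattice and $\gamma$ is the interval rule followed by an isomorphism of $K^{[2]}$ onto a complete sublattice of $L$. If in addition $K$ is finite and distributive, then $V\cong\mathbf 3^n$ for some $n\geq0$.
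\end{corollary}

\begin{proof}
The interval rule of a relatively complemented complete lattice is a median rule with centre $(0,1)$. This proves sufficiency.

Conversely, let $\gamma$ be a strict median rule. If $b,b'\in K$ and $b\wedge u=b'\wedge u$, then (M1) and (M2) give $\gamma\smp{b,b\vee b'}=b$. By strictness $b'\leq b$, and by symmetry $b=b'$. So $k\mapsto k\wedge u$ is injective on $K$. Dually, so is $k\mapsto k\vee u$. Now (M3) says that $K$ is relatively complemented, and (\ref{eq:phi}) shows that $\varphi$ is injective. A finite distributive relatively complemented lattice is isomorphic to some $\mathbf 2^n$, and $(\mathbf 2^n)^{[2]}\cong\mathbf 3^n$. \qed
\end{proof}

\begin{corollary}\label{cor:fuzzy}
Let $K$ be a complete lattice. The pairs $(d^\DOWN,d^\UP)$, where $d\in K^U$, form a lattice under the coordinatewise order for every quasiordered set $U$ if and only if $K$ is relatively complemented.
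\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:rep}. Conversely, let $U$ be the chain $x<y$. The pairs then correspond to the triples $(d(x)\wedge d(y),\,d(y),\,d(x)\vee d(y))$. For $a\leq k\leq b$, such triples include $(a,k,k)$ and $(a,a,b)$, as well as their upper bounds $(k,k,b)$ and $(a,b,b)$. The only triple in between is $(a,k,b)$, and it occurs only if $k$ has a complement in $[a,b]$. \qed
\end{proof}

In \cite{GR23} it is asked whether the lattice theorem for fuzzy similarity relations extends to fuzzy quasiorders. By the above proof, it fails already for a crisp two-element chain and three membership degrees. We now turn to the lattice $\mathbf{L4}$, in which $\mathbf F<\mathbf{Both},\mathbf{None}<\mathbf T$.

\begin{corollary}\label{cor:belnap}
A regular rule with $V=L=\mathbf{L4}$ is truth-functional if and only if $K=\mathbf{L4}$ and {\rm(M2)} holds for one of the four elements $u\in\mathbf{L4}$.
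\end{corollary}

\begin{proof}
If $K=\mathbf{L4}$, then every $u$ satisfies (M1) by distributivity and (M3) because $u\in K$. Conversely, suppose that a median rule has $K\neq V=\mathbf{L4}$. By (M2), $\mathbf F,\mathbf T\in K$ and $u\notin K$. The case $K=\{\mathbf F,\mathbf T\}$ gives only three values. So $K=\{\mathbf F,k,\mathbf T\}$, where $k$ is the complement of $u$. For $\mathbf F\leq k\leq\mathbf T$, the first equation of (M3) forces $c=\mathbf T$ and the second forces $c=\mathbf F$, a contradiction. \qed
\end{proof}

These four rules are the meets and joins of Belnap's truth and information orders. They also describe the level sets $f_\alpha=\{x\mid f(x)\geq\alpha\}$ proposed in \cite{JR20}. If $u=\mathbf{Both}$ and $f=d^\gamma$, then (\ref{eq:components}) gives
\[
f_{\mathbf{Both}}=(d_{\mathbf{Both}})^\UP\qquad\mbox{and}\qquad f_{\mathbf{None}}=(d_{\mathbf{None}})^\DOWN.
\]
For $u=\mathbf{None}$, the two approximations are interchanged.

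\begin{example}
(a) Generalized decisions with at least three classes are not truth-functional for any lattice order on their values. Indeed, this rule satisfies (R2), while (M2) would give the same value to $\smp{0,1}$ and to the sample listing all of $K$. Thus the seven-valued rule, introduced for equivalences in \cite{GreSlo}, is not truth-functional on quasiorders. By Corollary~\ref{cor:belnap}, neither is the four-valued rule derived there from three-valued data.

(b) No median rule with $|K|\geq2$ has the closure property for all tolerances. Let $U=\{x,x',y,y'\}$, and let $R$ relate all elements except $x$ to $x'$ and $y$ to $y'$, in either direction. Define $d^\gamma$ using the neighbourhoods of $R$. By duality we may assume that $u\neq0$. The characteristic function of $\{x\}$ yields $0$ at $x'$ and $u$ elsewhere, and similarly for $\{y\}$. The meet of the two results is $0$ at $x',y'$ and $u$ at $x,y$. Suppose that it equals $d^\gamma$. Since $R(x')\cup R(y')=U$, every value of $d$ is $\sqsubseteq$-below $0$. Hence $u=d^\gamma(x)\sqsubseteq0$, which means that $u=0$, a contradiction.
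\end{example}

Our last example shows that the hypotheses of Theorem~\ref{thm:main} are needed. By a \emph{cluster} we mean a class of the equivalence `$x\lesssim y$ and $y\lesssim x$'.

\begin{example}\label{ex:sharp}
(a) Regularity cannot be omitted. Let $K=L=\{0<1<2<3\}$. For a sample $A$, let $\Sigma(A)$ be the sum of its entries divided by the greatest common divisor of its multiplicities. Put $\gamma(A)=\max A$ if $\max A\leq1$. Otherwise, let $\gamma(A)$ be the element of $\{2,3\}$ with the same parity as $\Sigma(A)$. This is a rule. It is not a median rule, because $\gamma\smp{1,2}=3$.

Write $\bar t=\min(t,2)$, so that $\overline{\gamma(A)}=\overline{\max A}$. If $\overline{\max A}\leq\bar t$, then $\gamma(A+\smp{c})=t$ for some $c$. For $t\leq1$, take $c=t$. For $t\geq2$, let $e\in\{2,3\}$ make the sum of the entries of $A+\smp{e}$ congruent to $t$ modulo $2$. If some multiplicity in $A+\smp{e}$ is odd, take $c=e$. Otherwise $e$ has odd multiplicity in $A$, and $c=e-2$ works.

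Choosing $d$ cluster by cluster from the top, we see that $\F_\gamma(U)$ consists of all $g$ that are constant on clusters and satisfy $\overline{g(y)}\leq\overline{g(x)}$ for $x\lesssim y$. This is a sublattice, so $\gamma$ is truth-functional.

(b) For infinite $K$, closure under binary joins and meets is not enough. The arithmetic mean is an order-preserving rule with $K=\mathbb R$ and $L=[-\infty,\infty]$. Any sample can be given any real mean by adding one entry. Hence $\F_\gamma(U)$ is the sublattice of all real functions that are constant on clusters, although $\gamma$ is not a median rule.
\end{example}

\section*{Some concluding remarks}

We have shown that, among regular rules, closure under pointwise joins and meets on finite quasiorders characterizes the median rules. Each of them records a homomorphic image of the pair formed by the lower and the upper approximation. Corollary~\ref{cor:strict} also identifies the property that makes $\mathbf 3=\mathbf 2^{[2]}$ work: the two-element lattice is relatively complemented, whereas no longer chain is.

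Our classification does not cover rules that depend on absolute counts, or neighbourhoods weighted by a fuzzy relation. It also leaves open which regular rules make every $\F_\gamma(U)$ a lattice whose operations need not be pointwise. Proposition~\ref{prop:prob} and Corollary~\ref{cor:fuzzy} show that this weaker requirement admits nothing new among order-preserving rules on crisp sets and among interval rules.

\end{document}
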